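# HOW MUCH COMMUNICATION DOES A GRAPH MODEL NEED? A REALIZATION THEORY OF EDGE SENSITIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can the edge gradients of a graph model reveal whether it is a message-passing network, and how much its nodes have to exchange? Backpropagation writes the edge sensitivity of such a network in terms of forward and backward node signals. Its rank therefore stays bounded as the graph grows.

We prove the converse without assuming an architecture. A smooth, equivariant model with a finite receptive field is a message-passing network if and only if its task-conditioned sensitivity fields have bounded rank. The largest rank is exactly twice the least number of scalar aggregations that compute the model, at any depth. A single objective already carries this structure: if its field has rank at most $r$, it is the value of a message-passing energy with $r$ channels.

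The characterization survives approximation. If $D$ node signals account for the sensitivity of a radius-$L$ model up to $\varepsilon$, a network of depth $L$ and width $D$ approximates it within $O(L\varepsilon)$ on graphs of every size. A reverse inequality holds for all continuous networks. For infinitely smooth models, the two bounds determine the optimal polynomial rate of compression.

## 1 INTRODUCTION

A message-passing network touches its graph through one operation: it multiplies a node signal by the adjacency matrix. The number of these products measures how much every edge must carry. An architecture supplies an upper bound, but the same function might have a narrower implementation, perhaps with more layers. A model defined in some other way might have no message-passing implementation at all. Our question is: *given only the function, how much communication does it require?*

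Anonymous (2027) studies the derivative of a task loss with respect to edge weights. For a residual network, that paper obtains the field

$$S(u,v)\ \propto\ \sum_\ell\,[h^\ell(u)-h^\ell(v)]^\top[r^\ell(u)-r^\ell(v)],$$

with forward states $h^\ell$ and backward signals $r^\ell$. It proves that the field is stable across graph samples, and names approximation and compression among the questions one could pose about it. The formula also shows that the rank of $S$ is bounded independently of the number of nodes.

We show that this rank bound characterizes message passing. For every smooth local model $F$,

$$\text{largest rank of a sensitivity field of }F\;=\;2\times\text{least number of aggregations computing }F. \tag{1}$$

The substantial direction starts with a bound on the rank of a derivative and constructs a nonlinear network. Its messages, the order of its layers and its updates are all recovered from the derivative.

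Two further theorems weaken the hypothesis. The first uses the field of one scalar objective and needs no node outputs. The second allows the fields to be only approximately of low rank, and bounds from both sides the best error available with a given amount of communication. All statements cover sparse and dense graphs together, with no sampling model or alignment.

## 2 Related Work

**Expressivity and width.** Message passing separates the graphs that color refinement separates (Xu et al., 2019; Morris et al., 2019), and Böker et al. (2023) prove a corresponding universal approximation theorem. Separation gives little information about width, because one-dimensional features already achieve it (Bravo et al., 2024). Loukas (2020) bounds depth and width for specific graph problems by counting transmitted bits. Wagstaff et al. (2019) determine the worst-case latent dimension of continuous sum decompositions on sets. Razin et al. (2023) bound the separation rank of networks with product aggregation. We know of no earlier result that determines, for each individual model, the exact communication needed or the optimal rate of approximation.

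**Rank and realization.** The pattern of our results comes from systems theory. Hankel rank is the minimal state dimension of a linear system (Ho & Kalman, 1966), and Hankel singular values control model reduction (Glover, 1984). Freedman et al. (2007) characterize homomorphism counts through rank and positivity of matrices formed by gluing graphs. Our bridge derivative is an infinitesimal version of such gluing. These theories produce linear or multilinear representations, whereas our node updates are arbitrary nonlinear maps.

Derivative ranks also give communication lower bounds (Abelson, 1980) and guide dimension reduction (Constantine et al., 2014). Our proofs borrow two more ideas. Covers without short cycles are used as in finite model theory (Otto, 2004). Perturbing a matrix without changing the products already computed is the usual adversary argument for matrix–vector algorithms (Nemirovsky, 1992).

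## 3 From an Architecture to an Arbitrary Graph Model

**Graphs and models.** For a matrix $V$, write $\|V\|=\max_u\sum_v|V_{uv}|$, and let $\|V\|_\infty$ be its largest absolute entry. A *graph* $G=(A,x)$ has nodes $1,\dots,n$, features $x_u$ in an arbitrary set $\mathcal X$, and a symmetric nonnegative matrix $A$ with $\|A\|<1$. Loops are allowed. This includes mean-normalized dense graphs and rescaled bounded-degree graphs.

A *model* assigns outputs $F(G)\in\mathbb R^{n\times c}$ to every graph. We write $F_w$ for any one output coordinate at node $w$, and $F'(G)[V]$ for the derivative with respect to $A$ in a symmetric direction $V$.

**Standing assumptions.** The model is equivariant under relabeling. It has a *radius* $L\in\{1,2,\dots,\infty\}$: the output $F_w$ is unchanged on restriction to the subgraph induced by the nodes within $L$ steps of $w$. For $L=\infty$, this means the connected component. Finally, $F$ is $C^1$ in $A$, up to the boundary $A_{uv}=0$, and

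$$\|F'(A)[V]\|_\infty\le M\|V\|,\qquad \|F'(A)[V]-F'(\tilde A)[V]\|_\infty\le M\|V\|\,\|A-\tilde A\|, \tag{2}$$

with $M>0$ independent of $n$ and $x$. With bounded features, examples include the networks of Anonymous (2027), weighted triangle counts and damped PageRank $(I-\alpha A)^{-1}x$, $0<\alpha<1$.

**Sensitivity fields.** A task enters through the gradient $y\in\mathbb R^{n\times c}$ of its loss with respect to the outputs. Its field is the symmetric matrix $S_{G,y}$ with

$$\langle S_{G,y},V\rangle=\langle y,F'(G)[V]\rangle,\qquad\text{and we put}\qquad \operatorname{rk}(F)=\sup_{G,y}\operatorname{rank}S_{G,y}. \tag{3}$$

Up to sign and scale, $S_{G,y}$ is the field of Anonymous (2027).

**Networks and channels.** A *network* of depth $T$ computes

$$h^\ell_u=\phi_\ell(x_u,m^1_u,\dots,m_u^{\ell-1})\in\mathbb R^{d_\ell},\qquad m^\ell=Ah^\ell,\qquad \ell=1,\dots,T, \tag{4}$$

and outputs $g(x_u,m_u^1,\dots,m_u^T)$. It has $\sum_\ell d_\ell$ *channels*. We call it continuous or Lipschitz when $\phi_\ell$ and $g$ are so in their message arguments. Let $\operatorname{ch}(F)$ be the least number of channels of a network equal to $F$ on all graphs, or $\infty$ if there is none. This minimum allows any depth and even discontinuous updates.

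## 4 The Rank of the Sensitivity Field

### 4.1 Rank determines communication

**Theorem 1 (Exact realization).** *Under the standing assumptions with $L<\infty$,*

$$\boxed{\operatorname{rk}(F)=2\operatorname{ch}(F).} \tag{5}$$

*If these numbers are finite, a Lipschitz network of depth $L$ attains the minimum.*

*If $L=\infty$ and $\operatorname{rk}(F)<\infty$, then $\operatorname{rk}(F)=2D$ is even. There are equivariant states $h(G)\in\mathbb R^{n\times D}$ and maps $\phi,g$, Lipschitz in their second argument, such that on every graph*

$$h_u=\phi\big(x_u,(Ah)_u\big),\qquad F(G)_u=g\big(x_u,(Ah)_u\big). \tag{6}$$

A network of depth $T$ has radius $T$. Taking the least valid $L$, one network therefore minimizes depth and channels simultaneously, and additional layers never save communication. Equation (6) is the equilibrium form of message passing used by Scarselli et al. (2009).

**Where the messages come from.** Join a node $u$ of one graph to a node $v$ of another by an infinitesimal edge, which we call a *bridge*. The response of the first graph, viewed as a function of the second, is a message that $v$ can send. The rank bound makes these messages span a finite-dimensional space. Applied to many copies of one graph, it also forces every edge to act like a bridge, even an edge that closes a cycle. Sorting the messages by the distance they can still travel gives the layers. Appendix A.2 contains the proof.

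**Corollary 2 (One backward pass).** *Suppose that $\mathcal X\subseteq\mathbb R^p$ is open and connected, $F$ is real analytic in $(A,x)$ for entrywise positive $A$, and $L$ and $\operatorname{ch}(F)$ are finite. For all sufficiently large $n$ and almost every $(A,x,y)$ on $n$ nodes, $\operatorname{rank}S_{G,y}=2\operatorname{ch}(F)$.*

### 4.2 A single task is enough

An *objective* is a real function $\Phi$ of graphs that is invariant under relabeling, additive over disjoint unions, and $C^2$ in $A$ up to the boundary. Targets may be included among the features. For rooted graphs $z,z'$, let $K(z,z')$ be the derivative of $\Phi$ with respect to a bridge between their roots.

We say that $\Phi$ is *regular of radius $L$* if, for each fixed $z$, the outputs $v\mapsto K(z,(G,v))$ satisfy the standing assumptions with that radius. A sum of smooth node losses of a smooth network with bounded features is an example.

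**Theorem 3 (Realization from one field).** *Let $\Phi$ be regular of radius $L$, with $r=\sup_G\operatorname{rank}\nabla\Phi(G)<\infty$. There are a model $\xi$ with $r$ outputs, an invertible symmetric matrix $J$ and a scalar function $\psi$ such that, with $m=A\xi$,*

$$\boxed{\Phi(G)=\sum_u\Big[\psi(x_u,m_u)-\tfrac12\xi_u^\top Jm_u\Big],\qquad J\xi_u=\nabla_m\psi(x_u,m_u),} \tag{7}$$

*and $\nabla\Phi=\frac12\xi J\xi^\top$. If $L<\infty$, the least number of channels of a network whose outputs sum to $\Phi$ lies between $r/2$ and $r$.*

Both endpoints occur. With scalar features in $[-1,1]$, the objectives $x^\top Ax$ and $\|Ax\|_2^2$ each need one channel, and have $r=1$ and $r=2$ respectively. Appendix A.3 proves the theorem.

## 5 Approximate Rank and Compression

Exact rank is fragile, so we measure how much sensitivity remains after $D$ node signals are accounted for:

$$s_D(F)=\sup_G\ \inf_{H\in\mathbb R^{n\times D}}\ \sup\big\{\langle S_{G,y},V\rangle:\ \|y\|_1\le1,\ V=V^\top,\ \|V\|\le1,\ VH=0\big\}. \tag{8}$$

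Here $\|y\|_1$ is the sum of the absolute entries, so the supremum over $y$ equals $\|F'(G)[V]\|_\infty$. The constraint $VH=0$ preserves every node's aggregate of $H$. For $H=\mathbf 1$, it is the row conservation used by Anonymous (2027). The signals $H$ are chosen separately on each graph and need not be local, continuous or equivariant.

Let $e_D(F)$ be the infimum of $\sup_G\|\mathcal N(G)-F(G)\|_\infty$ over continuous networks $\mathcal N$ with at most $D$ channels and any depth.

**Theorem 4 (Two-sided compression bound).** *Under the standing assumptions with $L<\infty$, for every $D\ge1$,*

$$\boxed{e_{LD}(F)\le(6L+4)\,s_D(F),\qquad e_D(F)\ge\frac{s_D(F)^2}{288\,M}.} \tag{9}$$

*The first bound uses Lipschitz networks with $L$ layers of $D$ channels each. If $F$ is $C^k$, $k\ge2$, with $\|F^{(k)}[V,\dots,V]\|_\infty\le M_k\|V\|^k$ on all graphs, then also $s_D(F)\le C\,e_D(F)^{1-1/k}$, where $C$ depends only on $k,M,M_k$.*

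Thus $F$ is a uniform limit of continuous networks exactly when $s_D(F)\to0$. If the derivative bounds hold for every $k$, then for each $\alpha>0$,

$$e_D(F)\le D^{-\alpha+o(1)}\quad\Longleftrightarrow\quad s_D(F)\le D^{-\alpha+o(1)}.$$

**Why the error is linear in depth.** Composing layerwise Lipschitz estimates would give an exponential constant. We instead unfold the graph into a tree and replace its branches, one level at a time, by standard branches carrying nearly the same aggregate. Each replacement is charged directly to the derivative of the final output and costs $O(s_D)$. The network only has to record which standard branches are in use. Appendices A.4 and A.5 prove the two directions.

## 6 Examples

### 6.1 Residual networks are generically incompressible

Anonymous (2027) considers $h^0=x$ and, for a fixed $0<\tau\le1$,

$$h_u^{\ell+1}=(1-\tau)h_u^\ell+\tau\,\sigma\Big(B_0h_u^\ell+B_1\sum_vA_{uv}(h_v^\ell-h_u^\ell)+\beta\Big). \tag{10}$$

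**Proposition 5.** *Let $\mathcal X=[-1,1]^d$, $\sigma=\tanh$ and $F_u=Rh_u^L$ with $R\in\mathbb R^{1\times d}$. For almost every $(B_0,B_1,\beta,R)$, we have $\operatorname{ch}(F)=dL+1$.*

Although the output is scalar, no redesign of any depth can remove a single channel. The additional channel computes the degree.

### 6.2 Filters, pairwise messages and cycles

For a filter $F=\sum_{k\le L}A^kxC_k$ with features in $[-1,1]^d$, $\operatorname{ch}(F)$ is the rank of the block Hankel matrix $(C_{i+j+1})_{i,j\ge0}$, where $C_k=0$ for $k>L$. This is the Ho–Kalman dimension, and nonlinear updates cannot lower it.

For $F_w=\sum_vA_{wv}k(x_w,x_v)$ with $k$ bounded, $\operatorname{ch}(F)$ is the rank of the kernel $k$. For the triangle count $F_w=(A^3)_{ww}$, we have $s_D(F)\ge3/2$ for all $D$.

### 6.3 The factor $L$ in the channel count is needed

For $F=\sum_{k=0}^L(A/2)^kx$ with features in $[-1,1]$, we have $s_1(F)\le L2^{-L}$, whereas $e_D(F)\ge6^{-D-1}$ for $D<L$. Reaching error $\operatorname{poly}(L)\,s_1(F)$ therefore takes $\Omega(L)$ channels. Appendix A.6 verifies all these examples.

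## 7 Discussion

The sensitivity field was introduced to value changes of communication in a given network. It also determines whether a function has a message-passing implementation, how many channels the best one uses, and how the error falls as channels are added.

The results concern one model on weighted graphs of all sizes. On a restricted family, fewer channels may suffice. We count communication only, and bound neither the cost of the node updates nor their regularity in $x$. The target must be smooth, although competing networks may use ReLU. We do not treat global pooling across components, prove uniqueness of the equilibrium in (6), or quantify the graph size needed in Corollary 2.

## A Proofs and Technical Details

### A.1 Bridge identities

Let $w,u$ be nodes of $G$, and let $z=(\tilde G,v)$ be a rooted graph. Define $\kappa_{G,w,u}(z)$ as the derivative of $F_w(G\sqcup\tilde G)$ with respect to the weight of the new edge $uv$, at weight zero. It depends on $z$ only through the isomorphism type of the rooted component of $v$. By locality, an edge with neither endpoint in the component of $w$ has derivative zero.

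For a family $\nu=(\nu_u)$ of finitely supported signed measures on rooted graphs, let $\|\nu\|$ be the largest total variation, and write $\nu_u(f)=\int f\,d\nu_u$. A symmetric matrix $V$ gives the family $\nu^V_u=\sum_vV_{uv}\delta_{(G,v)}$. Put

$$\Lambda_{G,w}(\nu)=\sum_u\nu_u(\kappa_{G,w,u}),\qquad \Omega_{G,w}[V]=F_w'(G)[V]-\Lambda_{G,w}(\nu^V). \tag{11}$$

Thus $\Omega$ is the part of the derivative that bridges do not explain. Let $\Sigma$ be the $2\times2$ exchange matrix. On two copies of $G$, every edge of $V\otimes\Sigma$ is a bridge, so linearity gives

$$\Omega_{G,w}[V]=F'_w(G\sqcup G)[V\otimes(I-\Sigma)]. \tag{12}$$

Call two graphs *$\eta$-close* if they have the same nodes, features and root, if any, and $\|A-\tilde A\|\le\eta$.

**Lemma 6.** *(a) $\sum_u\sup_z|\kappa_{G,w,u}(z)|\le M$.*

*(b) If $G,\tilde G$ are $\eta$-close, and so are $z_u,\tilde z_u$ for each $u$, then $\sum_u|\kappa_{G,w,u}(z_u)-\kappa_{\tilde G,w,u}(\tilde z_u)|\le M\eta$.*

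*Proof.* Form the disjoint union of $G$ and one rooted graph $z_u$ for each $u$. Let $V$ join each $u$ to the root of $z_u$ with weight $\pm1$. Then $\|V\|=1$ and $F_w'[V]=\sum_u\pm\kappa_{G,w,u}(z_u)$. Apply the two bounds in (2) with suitable signs. □

### A.2 Proof of exact realization

**Step 1: a network bounds the rank.** Suppose a network with $D$ channels computes $F$. Collect the signals it sends on $G$ in $H\in\mathbb R^{n\times D}$. If $VH=0$, induction on layers shows that its outputs on $A+tV$ and $A$ agree. When $A$ is entrywise positive, $A+tV$ is a graph for small $|t|$, so $\langle S,V\rangle=0$ for every field $S$.

Let $\Pi$ project orthogonally onto the complement of the columns of $H$. Taking $V=\Pi S\Pi$ gives $\Pi S\Pi=0$. Hence $S=(I-\Pi)S+\Pi S(I-\Pi)$ has rank at most $2D$. Continuity of $S$ extends the bound to all graphs, so $\operatorname{rk}(F)\le2\operatorname{ch}(F)$.

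For the remaining steps, assume $r=\operatorname{rk}(F)<\infty$.

**Step 2: every edge acts as a bridge.** Take $N$ copies of $G$, and let $y$ select the output $F_w$ in each copy. The field is

$$S^{\rm in}\otimes I+S^{\rm out}\otimes(\mathbf 1\mathbf 1^\top-I),\qquad S^{\rm out}_{uv}=\tfrac12\big[\kappa_{G,w,u}(G,v)+\kappa_{G,w,v}(G,u)\big], \tag{13}$$

where $S^{\rm in}$ is the gradient of $F_w$ on $G$. On $\mathbb R^n\otimes\mathbf 1^\perp$, it acts as $(S^{\rm in}-S^{\rm out})\otimes I$. Therefore $(N-1)\operatorname{rank}(S^{\rm in}-S^{\rm out})\le r$ for all $N$, and $S^{\rm in}=S^{\rm out}$. Equivalently,

$$F'_w(G)[V]=\sum_{u,v}V_{uv}\,\kappa_{G,w,u}(G,v). \tag{14}$$

**Step 3: the message space.** Let $E$ be the span of all the functions $\kappa_{G,w,u}$. Suppose $q$ of them, $\kappa_i=\kappa_{G_i,w_i,u_i}$, are independent. Choose rooted graphs $z_1,\dots,z_q$ for which $Q=(\kappa_i(z_k))$ is invertible. On the disjoint union of all the $G_i$ and $z_k$, consider the field of $\sum_iF_{w_i}$. Its submatrix on the nodes $u_i$ and the roots of the $z_k$ is

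$$\frac12\begin{pmatrix}*&Q\\Q^\top&0\end{pmatrix},$$

which is invertible. Hence $D:=\dim E\le r/2$.

Let $E^j$ be the span of those $\kappa_{G,w,u}$ with $\operatorname{dist}_G(w,u)\ge j$. Then $E=E^0\supseteq E^1\supseteq\cdots$. If $L<\infty$, then $E^L=0$, since the attached graph lies outside the ball of radius $L$ around $w$.

Choose a basis $h$ of $E$ containing a basis $h^{(j)}$ of each $E^j$. We write $h(G)$, or $h(A)$, for the matrix with rows $h(G,v)$. By Lemma 6, $h$ is bounded and changes by $O(\eta)$ between $\eta$-close graphs. By equivalence of norms, each $f\in E^j$ is a combination of $h^{(j)}$ whose coefficients have absolute sum at most $C\sup|f|$. Constants in this subsection depend only on $F$ and the basis.

**Step 4: changes are controlled by aggregates.** Set $h^{(-1)}=F$. We claim that, for $j\ge-1$ and any two graphs $A$ and $A+V$ with the same features,

$$\|h^{(j)}(A+V)-h^{(j)}(A)\|_\infty\le C\int_0^1\|V\,h^{(j+1)}(A+sV)\|_\infty\,ds. \tag{15}$$

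For $j=-1$, this follows from (14) and Lemma 6(a).

For $j\ge0$, it suffices to treat $f=\kappa_{G^\circ,w,u}$ with $\operatorname{dist}(w,u)\ge j$, since finitely many such functions span $E^j$. Put $G_s=(A+sV,x)$ and fix one of its nodes $v$. Let $G_{s,t}$ be $G^\circ\sqcup G_s$ with an edge $uv$ of small weight $t$.

Every node $a$ of $G_s$ is at distance at least $j+1$ from $w$, so $\kappa_{G_{s,t},w,a}\in E^{j+1}$. These functions vanish at $t=0$. Lemma 6(b) therefore gives $\sum_a\sup|\kappa_{G_{s,t},w,a}|\le Mt$. By (14) and the Lipschitz property of $h$,

$$|\partial_sF_w(G_{s,t})|\le Ct\big(\|Vh^{(j+1)}(G_s)\|_\infty+t\|V\|\big).$$

Integrate in $s$, divide by $t$ and let $t\downarrow0$. Since $F_w(G_{s,0})$ does not depend on $s$, the quotient $[F_w(G_{1,t})-F_w(G_{0,t})]/t$ tends to $f(G_1,v)-f(G_0,v)$. This proves (15).

**Step 5: copies can be mixed.** Let $P$ be a symmetric stochastic matrix, and put $A_s=A\otimes((1-s)I+sP)$, with features copied from $G$. The direction $A\otimes(P-I)$ has norm at most $2$. It annihilates $h(A_0)$, which is the same on all copies. By (15), the function $\theta(s)=\|h(A_s)-h(A_0)\|_\infty$ satisfies $\theta(s)\le2C\int_0^s\theta$. Gronwall's inequality gives $\theta=0$, and then (15) gives $F(A_1)=F(A_0)$. Thus $h$ and $F$ have the same values at node $(v,i)$ of $A\otimes P$ as at node $v$ of $G$.

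**Step 6: a node depends only on its feature and aggregate.** Let $v\ne v'$ have the same feature. By taking a disjoint union, we may assume they lie in one graph $G$. We show that, for $j\ge-1$,

$$\|h^{(j)}_v-h^{(j)}_{v'}\|_\infty\le C\,\|(Ah^{(j+1)})_v-(Ah^{(j+1)})_{v'}\|_\infty. \tag{16}$$

Index copies by $0,\dots,N$. Take $P_{0i}=P_{i0}=1/N$ and $P_{ii}=1-1/N$ for $i\ge1$, with all other entries zero. Let $B=A\otimes P$, and obtain $\tilde B$ by exchanging the nodes $(v,0)$ and $(v',0)$. By equivariance and Step 5, the value of $h^{(j)}$ at $(v,0)$ is $h^{(j)}_v$ in $B$ and $h^{(j)}_{v'}$ in $\tilde B$.

Copy $0$ has no internal edges. Up to symmetry, the only nonzero entries of $V=\tilde B-B$ are therefore

$$V_{(v,0),(b,i)}=-V_{(v',0),(b,i)}=(A_{v'b}-A_{vb})/N,\qquad i\ge1.$$

For each $i\ge1$, the graph $B+sV$ is $2/N$-close to a graph in which copy $i$ is a detached copy of $G$. Hence $h$ equals $h(G,b)+O(1/N)$ at $(b,i)$, uniformly in $s,b,i$.

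It follows that rows $(v,0)$ and $(v',0)$ of $Vh^{(j+1)}(B+sV)$ equal $\pm[(Ah^{(j+1)})_{v'}-(Ah^{(j+1)})_v]+O(1/N)$. Every other row of $V$ has absolute sum at most $2/N$ and contributes $O(1/N)$. Apply (15) and let $N\to\infty$ to obtain (16).

**Step 7: the network.** For each feature value, (16) says that $h_v^{(j)}$ is a well-defined Lipschitz function of $(Ah^{(j+1)})_v$. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Extend each coordinate in this way.

The cases $j=0$ and $j=-1$ give (6). By (14), $Vh=0$ implies $F'[V]=0$. The projection argument of Step 1 then gives $r\le2D$, so $r=2D$.

If $L<\infty$, then $h^{(L)}$ is empty and $h^{(L-1)}$ depends only on the feature. In layer $\ell$, send the members of $h^{(L-\ell)}$ that are not in $h^{(L-\ell+1)}$. By (16), they are Lipschitz functions of the aggregates already received. After $L$ layers, each node knows its row of $Ah$ and hence its output. Each basis element has been sent once, so the network has $D=r/2$ channels. With Step 1, this proves Theorem 1. It also shows that $\operatorname{ch}(F)=\dim E$ whenever $\operatorname{ch}(F)<\infty$. □

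**Proof of Corollary 2.** Some field has a nonzero minor of order $\operatorname{rk}(F)$. Adding isolated nodes with $y=0$ preserves that minor. By continuity, it stays nonzero when $A$ is perturbed to be entrywise positive. A nonzero real analytic function on a connected open set vanishes only on a null set. □

### A.3 Proof of realization from one field

**Factorization.** On $N$ copies of $G$, the gradient has the block form in (13), with $S^{\rm in}=\nabla\Phi(G)$ and $S^{\rm out}_{uv}=\frac12K((G,u),(G,v))$. As before, the two blocks coincide. Taking disjoint unions now shows that the symmetric kernel $K$ has rank exactly $r$.

Choose $z_1,\dots,z_r$ with $(K(z_i,z_j))$ invertible, and let $J$ be its inverse. Put $\xi(z)=(K(z_i,z))_{i\le r}$. Then $K(z,z')=\xi(z)^\top J\xi(z')$, and so $\nabla\Phi=\frac12\xi J\xi^\top$. By regularity, $\xi$ satisfies the standing assumptions.

**The states obey a message-passing equation.** Join the root of $z_i$ to node $w$ of $G$ with weight $t$. Let $\xi_t$ be the resulting states on the nodes of $G$. For $V$ supported on $G$, the derivative of $\Phi$ along $V$ is $\frac12\operatorname{tr}(J\xi_t^\top V\xi_t)$. Differentiating at $t=0$ and using symmetry of second derivatives gives

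$$\xi_{w,i}'(G)[V]=\operatorname{tr}(J\dot\xi_0^\top V\xi). \tag{17}$$

This vanishes when $V\xi=0$, so $\operatorname{rk}(\xi)\le2r$ and Appendix A.2 applies to $\xi$.

Next apply (17) to the union of $G$ and a rooted graph $z$, with $V$ the bridge from $u$ to the root of $z$. The derivative $\dot\xi_0$ vanishes on $z$, and its value at $u$ does not depend on $z$. The bridge function is thus $z\mapsto\dot\xi_{0,u}^\top J\xi(z)$. Consequently, the message space $E$ of $\xi$ lies in the span of the coordinates of $\xi$.

Step 7 now gives $\xi_u=\phi(x_u,m_u)$, with $m=A\xi$ and $\phi$ Lipschitz. If $L<\infty$, it also gives a network that computes $\xi$ by sending a basis of $E$. One more layer sends a complement of this basis in the span of $\xi$. After $r$ channels in total, each node knows $\xi_u$ and $m_u$.

**The potential.** Let $\mathcal C$ be the set of all $\nu(\xi)$, where $\nu$ is a finitely supported positive measure of mass less than one. This set is convex and contains $0$ and every $m_u$. Fix a feature $x$. We show that the one-form $\omega_x=\phi(x,m)^\top J\,dm$ integrates to zero around every triangle in $\mathcal C$.

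Such a triangle is the image of a triangle in $\{a\ge0,\ \sum_ka_k<1\}$ under a map $m(a)=\sum_ka_k\xi(\zeta_k)$, for finitely many rooted graphs $\zeta_k$. Form a graph $Z_N(a)$ by joining one node with feature $x$ to $N$ copies of each $\zeta_k$, with weights $a_k/N$.

Cutting one such edge shows that each attached root has state $\xi(\zeta_k)+O(1/N)$. The central node therefore has state $\phi(x,m(a))+O(1/N)$. Hence, uniformly in $a$,

$$\partial_{a_k}\Phi(Z_N(a))=\phi(x,m(a))^\top J\xi(\zeta_k)+O(1/N).$$

The left side is a gradient and has zero circulation. Letting $N\to\infty$ proves the claim.

Let $\bullet_x$ be an isolated node with feature $x$, and define $\psi(x,m)=\Phi(\bullet_x)+\int_{[0,m]}\omega_x$. Its gradient relative to $\mathcal C$ is $J\phi(x,m)$.

Along the path $tA$, write $\xi=\xi(tA)$ and $m=tA\xi$. The derivative of the sum in (7) is

$$\operatorname{tr}\big(J\xi^\top(A\xi+tA\dot\xi)\big)-\tfrac12\operatorname{tr}(J\xi^\top A\xi)-t\operatorname{tr}(J\xi^\top A\dot\xi)=\tfrac12\operatorname{tr}(J\xi^\top A\xi)=\frac{d}{dt}\Phi(tA).$$

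At $t=0$ the sum equals $\Phi$ by additivity, which proves (7). For $L<\infty$, the $r$-channel network above can output its summands. The lower bound $r/2$ follows by applying Step 1 of Appendix A.2 to $\nabla\Phi$. □

### A.4 Proof of the compression bound

Fix $\varepsilon>s_D(F)$. We first replace the separately chosen signals $H$ by one function on rooted graphs. This function may depend on the node numbering.

**Lemma 7 (A common signal).** *There are a function $h$ from rooted graphs to $[-1,1]^D$ and a constant $C_h$ such that, for all $G,w,V,\nu$,*

$$|\Omega_{G,w}[V]|\le2\varepsilon\|V\|,\qquad |\Lambda_{G,w}(\nu)|\le\varepsilon\|\nu\|+C_h\max_u\|\nu_u(h)\|_\infty. \tag{18}$$

*Proof.* We construct $h$ with the following property. On any union $G_1\sqcup\dots\sqcup G_k$, with repetitions allowed, the matrix $H$ with rows $h(G_i,v)$ satisfies

$$VH=0\quad\Longrightarrow\quad\|F'[V]\|_\infty\le\varepsilon\|V\|. \tag{19}$$

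Given a nonempty finite set $\mathcal L$ of graphs and an integer $j$, let $G^*$ consist of many copies of their union. By (8), some $H^*$ satisfies (19) on $G^*$. Enlarge its column space to dimension $D$, and change basis so that a $D\times D$ submatrix of largest absolute determinant is the identity. By Cramer's rule, the entries of $H^*$ now lie in $[-1,1]$. Moreover, $Q^\top H^*=I$ for a matrix $Q$ whose columns are coordinate vectors.

With enough copies, the pigeonhole principle gives $j$ of them on which $H^*$ agrees entrywise within $1/j$. Define $h_{\mathcal L,j}$ on the graphs of $\mathcal L$ from the first of these copies, and set it to zero elsewhere. By compactness of products of $[-1,1]^D$, this net has a pointwise cluster point $h$.

To check (19), fix $G_1,\dots,G_k$, a direction $V$ with $VH=0$, and $\delta>0$. Choose $\mathcal L$ containing the $G_i$, and $j\ge\max(k,1/\delta)$, so that $h_{\mathcal L,j}$ is within $\delta$ of $h$ on these graphs. Place $G_i$ in the $i$th selected copy, and extend $V$ by zero.

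Then $Y=VH^*$ has entries at most $2\delta\|V\|$ in absolute value, and is supported on the nodes of the $G_i$. The symmetric matrix

$$\tilde V=V-QY^\top-YQ^\top+Q\,(H^{*\top}Y)\,Q^\top$$

annihilates $H^*$. Also $\|\tilde V-V\|=O(\delta)$, with a constant independent of $G^*$. Thus $\|F'[V]\|_\infty\le\varepsilon\|V\|+O(\delta)$ on $G^*$. By locality, the same holds on $\bigsqcup_iG_i$. Let $\delta\to0$.

The first bound in (18) follows from (12) and (19).

For the second, suppose first that $\nu_u(h)=0$ for all $u$. Take copies $G^+,G^-$ of $G$. For every $u$ and every atom $z$ of $\nu_u$, take two fresh copies of $z$. Let $V$ join $u^\pm$ to both of their roots with weight $\pm\nu_u(\{z\})/2$. Then $\|V\|\le\|\nu\|$. Furthermore $VH=0$: the rows at $u^\pm$ give $\pm\nu_u(h)$, and the two terms at each root cancel. Since $F'_{w^+}[V]=\Lambda_{G,w}(\nu)$, we obtain $|\Lambda_{G,w}(\nu)|\le\varepsilon\|\nu\|$.

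In general, fix finitely many rooted graphs whose $h$-values form a basis of the span of the range of $h$. Subtract from each $\nu_u$ the measure on these graphs with the same $h$-integral. Its total variation is $O(\|\nu_u(h)\|_\infty)$, and Lemma 6(a) bounds its contribution. □

A *list* is a finite sequence of rooted graphs with positive weights, which we also regard as a measure. Given a graph $G^\circ$ and a possibly empty list $\mu_u$ at each node, form $G^\circ[\mu]$ by joining $u$ to the root of a fresh copy of each entry, with that entry's weight.

**Lemma 8 (Replacing branches).** *Suppose that $G^\circ[\mu]$ and $G^\circ[\tilde\mu]$ are graphs and all list weights are at most $\eta$. For every node $w$ of $G^\circ$,*

$$|F_w(G^\circ[\tilde\mu])-F_w(G^\circ[\mu])|\le6\varepsilon+3M\eta+C_h\max_u\|\tilde\mu_u(h)-\mu_u(h)\|_\infty.$$

*Proof.* Let $G_s$ carry both families of lists, with weights multiplied by $1-s$ and $s$. By locality, $F_w(G_s)$ interpolates between the two outputs. The direction $V$ has $\|V\|\le2$, so $\Omega$ contributes at most $4\varepsilon$ to the derivative.

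In $\Lambda_{G_s,w}(\nu^V)$, the rows at attached roots have absolute sum at most $\eta$. They contribute at most $M\eta$ by Lemma 6(a).

In the rows at nodes of $G^\circ$, each argument $(G_s,v)$ can be replaced by the corresponding list entry by cutting one edge of weight at most $\eta$. Apply Lemma 6(b) with the worst $v$ for each row. The total cost of these replacements is at most $2M\eta$.

What remains is $\Lambda_{G_s,w}(\tilde\mu-\mu)$, with $\|\tilde\mu-\mu\|\le2$. Apply (18) and integrate. □

**The network.** Let $\mathcal C=\{\mu(h):\mu\text{ a list of total weight}<1\}$, a bounded subset of $\mathbb R^D$. Fix $\delta>0$, and choose finitely many points $c_j=\mu^j(h)$ forming a $\delta$-net of $\mathcal C$ in the maximum norm. Put

$$b_j(m)=(2\delta-\|m-c_j\|_\infty)_+,\qquad \chi_j=\frac{b_j}{\max(\delta,\sum_ib_i)}.$$

These functions are Lipschitz and sum to one on $\mathcal C$.

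Take $\eta>0$ so small that every graph occurring in the lists $\mu^j$ has norm less than $1-\eta$. Split the entries into repeated entries of weight at most $\eta$. Define the standard branches $Z_j(x)=\bullet_x[\mu^j]$, rooted at the central node and with a fixed numbering. The network is

$$h^1_u=h(\bullet_{x_u}),\qquad m^\ell=Ah^\ell,\qquad h_u^{\ell+1}=\sum_j\chi_j(m_u^\ell)\,h(Z_j(x_u)), \tag{20}$$

with output $\sum_j\chi_j(m_u^L)F_{\rm root}(Z_j(x_u))$. It has $LD$ channels. Inductively, every $h^\ell_u$ is a convex combination of values of $h$, and every $m_u^\ell$ lies in $\mathcal C$.

**Unfolding.** Fix $G$, $w$ and a large $N$. Take the free group on generators $g_{uvk}$, indexed by ordered pairs with $A_{uv}>0$ and by $k\le N$. Free groups are residually finite. There is therefore a finite quotient $\Gamma$ in which every nonempty reduced word of length at most $2L+1$ is nontrivial.

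Define a graph $B$ on the pairs $(u,\gamma)$, with features $x_u$, by joining $(u,\gamma)$ to $(v,\gamma g_{uvk})$ with weight $A_{uv}/(2N)$. Whenever $A_{uv}>0$, each node over $u$ has $2N$ neighbors over $v$, of total weight $A_{uv}$. A loop, double edge or cycle of length at most $2L+1$ would spell a forbidden word. Hence the ball of radius $L$ around $(w,1)$ induces a tree $\mathcal T$.

Along the segment from $A\otimes I$ to $B$, left multiplication by $\Gamma$ acts by automorphisms and is transitive on each fiber. The bridge functions are thus constant on fibers. Each row of the direction $V$ sums to zero over each fiber, so $\Lambda(\nu^V)=0$. Since $\|V\|\le2$, locality and (18) give

$$|F_w(G)-F_{\rm root}(\mathcal T)|\le4\varepsilon.$$

**Replacing one level at a time.** For $1\le\ell\le L$, assign to each node of $\mathcal T$ at depth $L-\ell$, lying over $v$, an index $j$ with $\chi_j(m_v^\ell)>0$. Siblings over the same $v$ come in groups of $2N$ or $2N-1$. Within each group, make the frequency of $j$ equal to $\chi_j(m_v^\ell)+O(1/N)$. At the root, choose any $j$ with $\chi_j(m_w^L)>0$.

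At stage $\ell=1,\dots,L$, replace everything below each node at depth $L-\ell$ by its assigned list $\mu^j$. If the node lies over $u$, its branch becomes $Z_j(x_u)$. For large $N$, all intermediate matrices have norm less than one and all attaching weights are at most $\eta$.

Just before stage $\ell$, the branches below such a node are isolated nodes if $\ell=1$, and standard branches otherwise. By (20) and the chosen frequencies, their list has $h$-integral $m_u^\ell+O(1/N)$. The new list has integral $c_j$, which is within $2\delta$ of $m_u^\ell$. One application of Lemma 8 therefore bounds the cost of the entire stage by $6\varepsilon+3M\eta+2C_h\delta+O(1/N)$.

After stage $L$, the whole graph is $Z_j(x_w)$. Letting $N\to\infty$ yields

$$|F_w(G)-F_{\rm root}(Z_j(x_w))|\le(6L+4)\varepsilon+L(3M\eta+2C_h\delta)$$

whenever $\chi_j(m_w^L)>0$. Averaging over $j$ gives the same bound for the network, uniformly in $G$ and $w$. Finally let $\eta\to0$, then $\delta\to0$, then $\varepsilon\downarrow s_D(F)$. □

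### A.5 Proof of the approximation lower bound

Let a continuous network with at most $D$ channels have uniform error at most $e>0$. Fix $G$ and $w$, and let $H$ collect the signals that the network sends on $G$. Take a symmetric $V$ with $\|V\|\le1$ and $VH=0$. Split it entrywise into positive and negative parts, $V=V^+-V^-$. Then

$$F_w'(G)[V]=\Omega_{G,w}[V^+]-\Omega_{G,w}[V^-]+\Lambda_{G,w}(\nu^V).$$

For each of the three terms, we construct two affine paths of graphs, indexed by $0\le t<1$, with a common starting point and directions of norm at most $2$. Let $\gamma(t)$ be the difference of $F_w$ along them.

For $U=V^\pm$, use

$$(1-t)A\otimes I+tU\otimes I\qquad\text{and}\qquad(1-t)A\otimes I+tU\otimes\Sigma.$$

On both, the network reproduces its outputs on $(1-t)A+tU$. Thus $|\gamma(t)|\le2e$, and $\gamma'(0)=\Omega_{G,w}[U]$ by (12).

For the last term, start from $(1-t)A$. For each ordered pair $(u,v)$, join $u$ to the roots of $N$ fresh copies of $(G,v)$, with weights $tV^\pm_{uv}/N$. The two signs give two paths of graphs when $N$ is large, and $\gamma'(0)=\Lambda_{G,w}(\nu^V)$.

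As $N\to\infty$, continuity and induction on layers show that all states converge, and that the signals in the attached copies tend to $H$. Node $u$ receives from these copies the limiting aggregate $t(V^\pm H)_u$. Since $V^+H=V^-H$, the two network outputs at $w$ have the same limit. Hence $|\gamma(t)|\le2e+o(1)$ for each fixed $t$.

In all three cases, $\gamma(0)=0$ and $\gamma'$ is $8M$-Lipschitz by (2). Taylor's theorem gives $|\gamma'(0)|\le2e/t+4Mt$. Therefore

$$s_D(F)\le6e/t+12Mt\qquad(0<t<1).$$

If $e<2M$, take $t=\sqrt{e/(2M)}$ to obtain $s_D(F)^2\le288Me$. Otherwise this inequality follows from $s_D(F)\le M$.

For the $C^k$ statement, we use the standard Landau–Kolmogorov interpolation argument. Choose constants $a_1,\dots,a_{k-1}$ such that $tp'(0)=\sum_ia_ip(it)$ for all polynomials of degree less than $k$ with $p(0)=0$. Applying this to the Taylor polynomial of $\gamma$ gives $|\gamma'(0)|\le C(e/t+t^{k-1})$ for $t\le1/k$. Take $t=e^{1/k}$ when this is at most $1/k$, and use $s_D(F)\le M$ otherwise. This completes the proof of Theorem 4. □

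### A.6 Verification of the examples

**Proof of Proposition 5.** Sending $1,h^0,\dots,h^{L-1}$ uses $dL+1$ channels, so $\operatorname{ch}(F)=\dim E\le dL+1$. Determinants of bridge derivatives are real analytic in the parameters. It therefore suffices to find one parameter value at which $\dim E=dL+1$.

Take $B_0=B_1=I$, $\beta=0$ and $R=(1,\dots,1)$. The $d$ coordinates evolve separately, and

$$\kappa_{G,w,u}(z)=\sum_{a=1}^d\sum_{\ell<L}r^\ell_{u,a}\,\big(h_a^\ell(z)-h^\ell_{u,a}\big).$$

Here $r^\ell_{u,a}$ is the derivative of $F_w$ with respect to the aggregated difference at node $u$, layer $\ell$ and coordinate $a$.

On an isolated node with feature $\mathbf 1$, all $r$ and $h$ are positive. Negating the feature preserves $r$ and negates $h$. Subtracting the two bridge functions shows that $1\in E$.

Next let $w,u$ be the ends of a path of length $L-1-\ell$. Then $r^k_{u,a}=0$ for $k>\ell$. Also $r^\ell_{u,a}$ is a fixed positive multiple of a product of values of $\tanh'$. That product equals one when coordinate $a$ of the features is identically $0$, and is smaller when it is identically $1$. Changing only this coordinate and subtracting gives a combination of $1,h_a^0,\dots,h_a^\ell$ with nonzero last coefficient. By induction, $h_a^\ell\in E$.

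These $dL+1$ functions are independent. With zero features, only the constant survives. On a path whose only nonzero feature is in coordinate $a$ at distance $\ell$ from the root, $h_a^\ell$ is nonzero, while all earlier layers and all other coordinates vanish at the root. □

**Examples in Section 6.2.** For the filter and $z=((\tilde A,\tilde x),v)$,

$$\kappa_{G,w,u}(z)=\sum_{i,j}(A^i)_{wu}\,(\tilde A^j\tilde x)_v\,C_{i+j+1}.$$

The functions $(A^i)_{wu}$ have distinct degrees and are independent. The coordinates of $(\tilde A^j\tilde x)_v$ are independent as well. Thus $\dim E$ is the Hankel rank.

For pairwise messages, $\kappa_{G,w,u}(z)=\mathbf 1_{u=w}\,k(x_w,\tilde x_v)$, so $\dim E$ is the rank of $k$. This rank is a lower bound on $\operatorname{ch}(F)$ by Appendix A.2, and factoring $k$ attains it when it is finite.

For triangles, $\kappa=0$, because a closed walk crosses a bridge an even number of times. A single node with a loop of weight $a$ has $\Omega[1]=3a^2$. Letting $a\uparrow1$ in (18) gives $s_D\ge3/2$.

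**Example in Section 6.3.** Take $H=F(G)$. If $VH=0$, then

$$F'[V]=-\sum_{i=0}^{L-1}(A/2)^i\,(V/2)\sum_{j=L-i}^L(A/2)^jx.$$

Each of the $L$ terms has entries at most $2^{-L}\|V\|$ in absolute value, so $s_1\le L2^{-L}$.

A network with $D$ channels has at most $D$ nonempty layers, and cannot see a feature at distance $D+1$. On a path with weights $1/3$, changing that feature from $-1$ to $1$ changes $F$ by at least $2\cdot6^{-D-1}$ when $D<L$. Hence $e_D\ge6^{-D-1}$. □
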